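# A SHORT PROOF OF CONVERGENCE FOR DESIGN SEQUENCES WITH SINGULAR OPTIMALITY CRITERIA

Claude

*Autonomous unpublished manuscript*

Let the regression functions be continuous on a compact space, and let the criterion Φ be convex and continuously differentiable at nonsingular information matrices. Its minimum may occur only at singular ones. Assuming two continuous derivatives, Atwood (1980) proved that a class of line search design sequences drives Φ monotonically to its minimum value. A short direct proof is given for the same class, using only the first derivative. It rests on the convergence or divergence of one series, the sum of the longest steps which pass the algorithm's descent test.

*AMS subject classifications.* Primary 62K05; secondary 90C25.

*Key words and phrases.* Singular optimal designs, Φ-optimality, iterative design optimization, Armijo condition.

**1. Introduction.** This paper gives a short proof of the main convergence theorem of Atwood [3, Theorem 2.1]. It covers every design sequence which his algorithm allows and yields both of his conclusions. It does without his second derivative bound, taken from [2], and the Taylor estimates built on it. The theorem therefore holds for convex criteria with only one continuous derivative at nonsingular matrices.

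We first recall the problem and the source of its difficulty. Uncorrelated observations of equal variance have mean $\mathbf f^T(x)\boldsymbol\theta$, with $x\in\mathcal X$ and $\boldsymbol\theta\in\mathbb R^k$. A design $\xi$ is a probability measure on $\mathcal X$, with information matrix
$$\mathbf M(\xi)=\int \mathbf f(x)\mathbf f^T(x)\,\xi(dx).$$
The aim is to minimize $\Phi[\mathbf M(\xi)]$. For $D_s$-optimality, $\Phi(\mathbf M)$ is the log determinant of the leading $s\times s$ block of $\mathbf M^{-1}$. For $L$-optimality it is $\operatorname{tr}\mathbf C\mathbf M^{-1}$, with $\mathbf C$ nonnegative definite. If $s<k$, or if $\mathbf C$ is singular, a level set of $\Phi$ may reach the singular matrices, and the gradient may be unbounded on it. So descent alone does not keep an iteration where $\Phi$ is smooth.

Algorithms for particular criteria go back to Fedorov [5] and Wynn [11]. Wu [9] treats a general class from the viewpoint of convex programming, and Wu and Wynn [10] study prescribed step lengths. Pázman [7] handles singularity by enlarging the experimental region. In optimization theory, related conditional gradient methods are known to converge without second derivatives; see Bertsekas [4, Section 2.2], Xu [12] and Yagishita [13]. Those results assume a continuous gradient on the whole feasible set, which is not available here. I know of no proof of Atwood's full theorem other than the original.

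Two ideas below are borrowed. That summable steps keep the information matrices away from singularity is Atwood's observation. That a short step can fail a descent test only if the slope changes quickly is classical in the analysis of the rules of Armijo [1] and Wolfe [8]; a close relative of our (2.10) is inequality (7) of [13]. The simplification comes from applying both ideas to one quantity, the longest acceptable step, rather than to the step taken. The proof in Section 2 uses no result from these papers. Section 3 compares it with the original, and Section 4 gives an example.

**2. Main results.** Let $\mathfrak M$ be the set of information matrices, and let $\mathfrak M^+$, assumed nonempty, consist of the nonsingular ones. A design is called nonsingular if its matrix is. Write $\mathbf A\ge\mathbf B$ when $\mathbf A-\mathbf B$ is nonnegative definite, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}\mathbf A^T\mathbf B$.

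ASSUMPTIONS.

1. $\mathcal X$ is a compact subset of a Euclidean space, on which $\mathbf f$ is continuous.
2. $\Phi$ is real valued, with continuous gradient $\mathbf G$, on an open set of nonsingular $k\times k$ matrices containing $\mathfrak M^+$.
3. $\Phi$ is convex on $\mathfrak M^+$.

These follow from Assumptions 1–4 of [3]. By Assumption 1, $\mathfrak M$ is compact. At a singular $\mathbf M\in\mathfrak M$, let $\Phi(\mathbf M)$ be either $+\infty$ or the lower limit of $\Phi(\mathbf M')$ as $\mathbf M'\to\mathbf M$ within $\mathfrak M^+$. Both conventions appear in [3]. Under either one, $\Phi$ has the same infimum $\Phi^*$ on $\mathfrak M$ as on $\mathfrak M^+$.

We need two standard consequences of convexity. For nonsingular $\xi$, with $\mathbf M=\mathbf M(\xi)$, put
$$\varphi(x,\xi)=\langle\mathbf G(\mathbf M),\,\mathbf M-\mathbf f(x)\mathbf f^T(x)\rangle,\qquad \bar\varphi(\xi)=\max_x\varphi(x,\xi).$$
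Thus $\varphi(x,\xi)$ is the initial rate at which $\Phi$ falls as mass is shifted to $x$. For every nonsingular $\xi'$, the tangent inequality gives
$$\Phi(\mathbf M)-\Phi[\mathbf M(\xi')]\le\langle\mathbf G(\mathbf M),\mathbf M-\mathbf M(\xi')\rangle=\int\varphi(x,\xi)\,\xi'(dx)\le\bar\varphi(\xi).$$
Hence $\Phi^*$ is finite, and we have the bound of Kiefer [6],
$$0\le\Phi[\mathbf M(\xi)]-\Phi^*\le\bar\varphi(\xi).\tag{2.1}$$

Next, let $\mathbf M\in\mathfrak M^+$, $\mathbf M'\in\mathfrak M$ and $0<t<1$. The matrix $(1-t)\mathbf M+t\mathbf M'\ge(1-t)\mathbf M$ is nonsingular, and
$$\Phi[(1-t)\mathbf M+t\mathbf M']\le(1-t)\Phi(\mathbf M)+t\Phi(\mathbf M').\tag{2.2}$$
If $\mathbf M'$ is singular with $\Phi(\mathbf M')$ finite, this follows from Assumption 3 on passing to the limit along nonsingular $\mathbf M'_j\to\mathbf M'$ with $\Phi(\mathbf M'_j)\to\Phi(\mathbf M')$.

The algorithm involves constants $0<\varepsilon_1<\varepsilon_2<1$ and $\varepsilon_3,a_1,a_2\in(0,1)$. It also involves a real- or matrix-valued function $h$ on $\mathfrak M^+$, which measures nonsingularity. For all $a>0$ and $\mathbf M',\mathbf M''\in\mathfrak M^+$ it must satisfy
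$$\mathbf M''\ge a\mathbf M'\ \Rightarrow\ h(\mathbf M'')\ge a\,h(\mathbf M'),\tag{2.3}$$
$$\{\mathbf M\in\mathfrak M^+: h(\mathbf M)\ge a\,h(\mathbf M')\}\ \text{ is compact}.\tag{2.4}$$
One choice is $h(\mathbf M)=\mathbf M$. Taking $\mathbf M''=\mathbf M'$ and $a=\frac12$ in (2.3) shows that $h\ge0$. In [3] the sets (2.4) are also required to be convex, which we do not need.

Start from any nonsingular $\xi_0$, and abbreviate $\mathbf M(\xi_n)$ and $\bar\varphi(\xi_n)$ to $\mathbf M_n$ and $\bar\varphi_n$. Once a design $\xi_n'$ has been chosen, write
$$\mathbf D_n=\mathbf M(\xi_n')-\mathbf M_n,\qquad F_n(t)=\Phi(\mathbf M_n+t\mathbf D_n),\quad 0\le t\le1.$$
On $[0,1)$ the function $F_n$ is convex, with continuous derivative $F_n'(t)=\langle\mathbf G(\mathbf M_n+t\mathbf D_n),\mathbf D_n\rangle$.

ALGORITHM 1 (Atwood [3]).

*Step* 1. Choose a design $\xi_n'$ for which
$$F_n'(0)\le-\varepsilon_2\bar\varphi_n.\tag{2.5}$$
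Call a step length acceptable if it lies in
$$A_n=\{t\in[0,1]:F_n(0)-F_n(t)\ge\varepsilon_1t\bar\varphi_n\}.$$
Choose $\alpha_n\in A_n$ so that
$$F_n(0)-F_n(\alpha_n)\ge a_1[F_n(0)-F_n(t)]\quad\text{for all }t\in A_n.\tag{2.6}$$

*Step* 2. If $\mathbf M_n+\alpha_n\mathbf D_n$ is singular, which forces $\alpha_n=1$, change $\alpha_n$ to $a_2$. In either case put $\mathbf M_{n+}=\mathbf M_n+\alpha_n\mathbf D_n$, the matrix of the design $\xi_{n+}=(1-\alpha_n)\xi_n+\alpha_n\xi_n'$.

*Step* 3. Choose any nonsingular $\xi_{n+1}$ and any $c_n\in(0,1]$ with
$$\Phi(\mathbf M_{n+1})\le\Phi(\mathbf M_{n+}),\qquad h(\mathbf M_{n+1})\ge c_nh(\mathbf M_{n+}),\qquad c_0c_1\cdots c_n>\varepsilon_3.\tag{2.7}$$

*Step* 4. Stop if $\bar\varphi_{n+1}=0$. Otherwise return to Step 1 with $n+1$ in place of $n$.

These choices are always possible. The one-point design at a maximizer of $\varphi(\cdot,\xi_n)$ satisfies (2.5). Since $0\in A_n$, $F_n$ is bounded below and $a_1<1$, some $\alpha_n$ satisfies (2.6). In Step 3 one may take $\xi_{n+1}=\xi_{n+}$ and $c_n=1$.

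THEOREM 2.1. *Let Assumptions* 1–3 *hold, and let* $\{\xi_n\}$ *be generated by Algorithm* 1. *If the algorithm stops, its last design is* Φ*-optimal. Otherwise* $\Phi(\mathbf M_n)\to\Phi^*$ *monotonically, and a subsequence of* $\{\bar\varphi_n\}$ *tends to* 0.

PROOF. The first assertion follows from (2.1). For the second, let $\tau_n=\sup A_n$, so that $\alpha_n\le\tau_n$. By (2.6), Step 1 lowers $\Phi$ by at least $a_1\varepsilon_1t\bar\varphi_n$ for every $t\in A_n$. Step 2 keeps at least the fraction $a_2$ of this gain, by (2.2), and Step 3 loses none of it. Thus
$$\Phi(\mathbf M_n)-\Phi(\mathbf M_{n+1})\ge a_1a_2\varepsilon_1\,\tau_n\bar\varphi_n\ge0.\tag{2.8}$$
So $\Phi(\mathbf M_n)$ is nonincreasing and $\sum\tau_n\bar\varphi_n<\infty$. In view of (2.1), it remains to show that $\liminf\bar\varphi_n=0$. This is immediate if $\sum\tau_n=\infty$.

If $\sum\tau_n<\infty$, choose $N$ with $\sum_{i\ge N}\tau_i\le\frac12$, and let $n\ge N$. Since $\mathbf M_{n+}\ge(1-\tau_n)\mathbf M_n$, repeated use of (2.3) and (2.7) gives
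$$h(\mathbf M_{n+1})\ge\Big[\prod_{i=N}^nc_i(1-\tau_i)\Big]h(\mathbf M_N)\ge\tfrac12\varepsilon_3\,h(\mathbf M_N).\tag{2.9}$$
By (2.4), a subsequence of $\{\mathbf M_n\}$ converges to some $\mathbf M\in\mathfrak M^+$.

No $t\in(\tau_n,1)$ is acceptable, so for such $t$ convexity gives $F_n'(t)\ge[F_n(t)-F_n(0)]/t>-\varepsilon_1\bar\varphi_n$. Let $t\downarrow\tau_n$ and use (2.5):
$$(\varepsilon_2-\varepsilon_1)\bar\varphi_n\le F_n'(\tau_n)-F_n'(0)=\langle\mathbf G(\mathbf M_n+\tau_n\mathbf D_n)-\mathbf G(\mathbf M_n),\,\mathbf D_n\rangle.\tag{2.10}$$
The $\mathbf D_n$ are bounded and $\tau_n\to0$. Along the subsequence, therefore, both arguments of $\mathbf G$ tend to $\mathbf M$, where $\mathbf G$ is continuous, and the right side tends to 0. □

Atwood's Corollary 2.1 and his equivalence theorem now follow as they do in [3], under the weaker assumptions.

COROLLARY 2.1. *Under Assumptions* 1–3, *the infimum of* $\bar\varphi$ *over nonsingular designs is* 0. *For a nonsingular design* $\xi^*$, *the following are equivalent:*

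(i) $\xi^*$ *is* Φ*-optimal;*

(ii) $\xi^*$ *minimizes* $\bar\varphi$ *among nonsingular designs;*

(iii) $\bar\varphi(\xi^*)=0$.

PROOF. We have $\bar\varphi\ge0$ by (2.1), so Theorem 2.1 identifies the infimum and shows that (ii) and (iii) agree. By (2.1), (iii) implies (i). If $\varphi(x,\xi^*)>0$ for some $x$, shifting a little mass to $x$ lowers $\Phi$, so (i) implies (iii). □

**3. Comments on the proof.**

A. *Comparison with the original.* The proof in [3] supposes that $\bar\varphi_n\ge\delta>0$ and deduces that $\sum\alpha_n<\infty$. It then confines the $\mathbf M_n$ to a compact subset of $\mathfrak M^+$, by the argument we used in (2.9). Most of its work comes afterwards:

1. The compact set is enlarged to a compact convex neighborhood within $\mathfrak M^+$.
2. Second derivatives are bounded there by Lemma 2.1 of [2].
3. A range of step lengths is found which cannot leave the neighborhood.
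4. Minima over three ranges of step lengths are compared.
5. A quadratic upper bound is minimized, with $\delta$ reduced so that the minimizer is in range.

The outcome is a fixed decrease in $\Phi$ at every iteration, and so a contradiction.

Here (2.10) replaces all five stages. Summing the $\tau_n$ costs no more than summing the $\alpha_n$, but it shows that *every* acceptable step becomes short. That already forces the slope to change by a fixed multiple of $\bar\varphi_n$ over a vanishing distance. No second estimate of the decrease in $\Phi$ is needed, and continuity of $\mathbf G$ at one limit point suffices.

B. *The two cases.* When $\sum\tau_n<\infty$, all the $\mathbf M_n$ lie in a compact subset of $\mathfrak M^+$, and (2.10) applies along every convergent subsequence. So the whole sequence $\bar\varphi_n$ tends to 0, and every limit point of $\{\mathbf M_n\}$ is nonsingular and optimal. Consequently, if no nonsingular design is optimal, then $\sum\tau_n=\infty$, and convergence is read off from (2.8) and (2.1).

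**4. Example.** Suppose that $\operatorname{tr}\mathbf C_1\mathbf M^{-1}$ is to be made small, with a penalty when $\operatorname{tr}\mathbf C_2\mathbf M^{-1}$ exceeds a level $b$. For nonnegative definite $\mathbf C_1,\mathbf C_2$ and $\rho>0$, take
$$\Phi(\mathbf M)=\operatorname{tr}\mathbf C_1\mathbf M^{-1}+\rho\,[\max(0,\operatorname{tr}\mathbf C_2\mathbf M^{-1}-b)]^2.$$
Both traces are smooth at nonsingular matrices and convex on $\mathfrak M^+$. The function $u\mapsto[\max(0,u)]^2$ is convex, nondecreasing and continuously differentiable. So Assumptions 2 and 3 hold.

In particular, let $\mathbf f^T(x)=(1,x)$ on $[0,1]$, $\mathbf C_1=\mathbf C_2=\operatorname{diag}(1,0)$ and $b=2$. For a nonsingular design with first two moments $m_1$ and $m_2$, both traces equal $m_2/(m_2-m_1^2)$, which exceeds 1. With weight $\alpha$ at 1 and $1-\alpha$ at 0, they equal $1/(1-\alpha)$. Hence $\Phi^*=1$, and no nonsingular design is optimal. Along this family the second derivative of $\Phi$ jumps at $\alpha=\frac12$, so the hypotheses of [3] fail. Theorem 2.1 still shows that $\Phi(\mathbf M_n)$ decreases to 1 for every sequence generated by Algorithm 1.
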